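# Coded Per-Example Perturbations: How Many Gradient Directions Can a Mini-Batch Provide?

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer GRZO gives each of $B$ examples its own random perturbation and obtains about $cB$ effective gradient directions, where $c$ is the mean cosine between per-example gradients. We study how far this count can be raised. Our model is a single gradient estimate, built from exact directional derivatives of randomly oriented gradients whose relative geometry is known. If the gradient noise has fixed rank $k$ and i.i.d. coefficient vectors with a density, the optimum over all adaptive schemes is $B-\Theta(B^{1-1/k})$ with high probability, however small $c$ is. A polynomial code attains this order at GRZO's forward budget. If instead the noise vectors have sufficiently small pairwise inner products, weighted orthogonal per-example directions are exactly optimal. For isotropic Gaussian noise and fixed $c$, the transition occurs at $k=\Theta(\log B)$.

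## 1 Introduction

Zeroth-order (ZO) fine-tuning replaces backpropagation with loss differences and pays for it in variance. MeZO (Malladi et al., 2023) probes the whole mini-batch along one direction. GRZO (Tan et al., 2026) spends the same two forward passes on $B$ directions, one per example.

These directions are not worth $B$ derivatives of the objective, because each sees the gradient of only one example. Tan et al. compute the gain over MeZO as
$$B_{\rm eff}=cB+1-c,\qquad c=\frac{\|\nabla F\|^2}{\|\nabla F\|^2+\nu^2},$$
where $\nu^2$ is the variance of a per-example gradient. The gain disappears as $\nabla F\to0$ at a fixed noise level.

This suggests a trade-off: examples that share a direction can cancel their noise, while examples with different directions explore more. We ask whether the trade-off is necessary. In the single-step model of Section 3.1, with exact derivatives and known batch geometry, our contributions are:

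- **Construction.** For generic noise of rank $k$, a polynomial code obtains at least $B-9B^{1-1/k}$ directions, independently of $c$.
- **Matching converse.** For fixed $k$ and i.i.d. noise coefficients with a density, every scheme loses $\Omega(B^{1-1/k})$ directions with high probability.
- **Exact optimality.** Under an explicit bound on pairwise noise inner products, no scheme beats weighted orthogonal directions. For isotropic Gaussian noise with fixed $c\le1/2$, this optimality sets in at rank $\Theta(c^{-2}\log B)$.

Both converses allow adaptive probes, nonlinear aggregation and several probes per example.

## 2 Background and Related Work

### 2.1 Per-Example Perturbations

GRZO generates its directions by Flipout (Wen et al., 2018). Guillaume and Chhor (2026) analyze per-example directions under interpolation, compare them with a shared direction, and prove a lower bound for constant-step ZO-SGD. Ma and Huang (2025) optimize the distribution of a single perturbation. These works study particular families of estimators.

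Minimax bounds such as those of Duchi et al. (2015) cover all algorithms, but concern the worst problem in a class. We optimize over all schemes for a given batch geometry, and know of no earlier solution to this problem.

### 2.2 Alignment and Approximate Codes

Our code combines two existing ideas. Monomial signaling comes from interference alignment (Cadambe and Jafar, 2008). Suppressing unwanted terms with a small parameter comes from approximate bilinear algorithms (Bini, 1980). Jeong et al. (2021) use such a parameter to nearly halve the recovery threshold of coded matrix multiplication.

The closest converse we know is that of Li and Özgür (2016). For exact alignment among at least four users over $L$ channel uses, they prove a relative gap of at least $1/(11\sqrt L)$, which does not match the exponent of the monomial scheme. Our problem is different and permits inexact cancellation, and our converse matches the monomial exponent for every $k$. It uses a rescaling in the spirit of Forster (2002) and the Fourier averaging of Bhatia, Davis and McIntosh (1983).

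## 3 Method

### 3.1 Batches, Schemes and Effective Directions

Write the per-example gradients as
$$g_i=g+Hp_i,\qquad i=1,\dots,B.$$
Here $g\in\mathbb R^D$ is the target, $H=[h_1,\dots,h_k]$ holds the noise directions, and the vectors $p_i\in\mathbb R^k$ form the *geometry* $p$. If $\sum_ip_i=0$, the target is the batch gradient. If the $p_i$ are i.i.d. and centered, it is the population gradient. Any batch with no gradient orthogonal to the target takes this form, with $h_a\perp g$, after rescaling each example.

A *probe* of example $i$ along $z$ returns $\langle g_i,z\rangle$. This is the small-radius limit of a central difference, and is exact for quadratic losses.

A *scheme* knows $p$, makes at most $q$ probes per example, and outputs $\hat g$ with $0<\mathbb E\|\hat g\|^2<\infty$. It may be randomized and adaptive. GRZO, with or without its normalization, is a scheme with $q=1$.

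To model an unknown orientation, draw $g,h_1,\dots,h_k$ independently from $\mathcal N(0,I/D)$, with $D\ge qB$. These vectors become orthonormal as $D\to\infty$. In that limit,
$$c_i=\frac1{1+\|p_i\|^2}$$
is the squared cosine between $g_i$ and $g$, and for i.i.d. centered $p_i$ we have $c=1/(1+\mathbb E\|p_i\|^2)$. Define the effective number of directions and its optimum by
$$N(\hat g)=D\,\frac{(\mathbb E\langle\hat g,g\rangle)^2}{\mathbb E\|\hat g\|^2},\qquad N_q^\star(p)=\sup_{\text{schemes}}N(\hat g).$$
The projection of $g$ onto $m$ fixed orthonormal directions has $N=m$. An unbiased estimator has mean squared error $D/N-1$, so an upper bound on $N_q^\star$ is a lower bound on variance. For the batch gradient, MeZO with Rademacher directions has $N=1$.

For GRZO's Rademacher directions $z_i$ and $\hat g=\sum_ib_i\langle g_i,z_i\rangle z_i$, expanding the square gives
$$\mathbb E\|\hat g\|^2=(D-1)\sum_ib_i^2/c_i+\mathbb E\Big\|\sum_ib_ig_i\Big\|^2.$$
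The last term is at most $B\sum_ib_i^2/c_i$. Hence
$$N(\hat g)=\big(1+O(B/D)\big)\frac{(\sum_ib_i)^2}{\sum_ib_i^2/c_i}.\tag{1}$$
Equal weights give the canonical GRZO estimator, with about $cB$ directions. The weights $b_i=c_i$ give about $\sum_ic_i$.

### 3.2 Per-Example Perturbations via a Polynomial Code

Take $k=1$, three distinct numbers $p_i$, and $z_i=\varepsilon w_0+p_iw_1$. Then
$$\langle g_i,z_i\rangle=\varepsilon\langle g,w_0\rangle+p_i\big(\langle g,w_1\rangle+\varepsilon\langle h_1,w_0\rangle\big)+p_i^2\langle h_1,w_1\rangle.$$
The three responses determine this parabola. Its first two coefficients give two directional derivatives of the target, with error $O(\varepsilon)$.

In general, call $p$ *$d$-generic* if no nonzero polynomial of degree at most $d$ vanishes at every $p_i$. For i.i.d. points with a density, this holds almost surely when $\binom{d+k}k\le B$. Fix $d\ge1$ and $\varepsilon>0$. Choose a direction $w_\alpha$ for each of the $m=\binom{d-1+k}k$ multi-indices with $|\alpha|\le d-1$. The code has three steps.

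1. Probe example $i$ along $z_i=\sum_\alpha\varepsilon^{d-1-|\alpha|}p_i^\alpha w_\alpha$.
2. Find the polynomial of degree at most $d$ whose value at $p_i$ is the $i$-th response.
3. Let $u_\alpha$ be its coefficient of $x^\alpha$ divided by $\varepsilon^{d-1-|\alpha|}$, and output $\hat g=\frac1m\sum_\alpha u_\alpha w_\alpha$.

## 4 Theoretical Analysis

We first reduce the choice of a scheme to the choice of a Gram matrix $R$ for its directions. All proofs are in the appendices. Put $n=qB$ and
$$X_a=\operatorname{diag}(p_{1a},\dots,p_{Ba})\otimes I_q,\qquad\Phi(R)=\sum_{a=1}^kX_aRX_a.$$
The map $\Phi$ preserves the semidefinite order and multiplies the $(i,j)$ block of $R$, of size $q\times q$, by $\langle p_i,p_j\rangle$.

**Proposition 1 (Matrix Form).** For every geometry,
$$N_q^\star(p)=\sup_{R\succ0}J(R),\qquad J(R)=\operatorname{tr}\big[R(R+\Phi(R))^{-1}\big].$$
In particular, $q\sum_ic_i\le N_q^\star\le qB$. The value $J(I)=q\sum_ic_i$ is attained by orthonormal directions with weights $c_i$.

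**Theorem 1 (Variance of the Code).** Let $p$ be $d$-generic and let the $w_\alpha$ be independent Rademacher vectors. For every fixed $g$ and $H$, the code is unbiased and
$$\mathbb E\|\hat g-g\|^2\le\frac{D-1}m\|g\|^2+\varepsilon^2\frac Dm\|H\|_F^2.$$
Using orthonormal $w_\alpha$ and letting $\varepsilon\to0$ gives $N_q^\star\ge qm$. For i.i.d. $p_i$ with a density on $\mathbb R^k$, almost surely
$$N_q^\star\ge qB\,(1-9B^{-1/k}).\tag{2}$$

**Comparison with GRZO.** The leading variance term of Tan et al. is $\frac{D-1}B(\|\nabla F\|^2+\nu^2)$. The code replaces $B$ by $m$ and makes the data-noise term arbitrarily small.

The geometry need not be given in advance if examples can be probed repeatedly.

**Corollary 1 (Unknown Geometry).** Let $g_1,\dots,g_B$ be unknown vectors with mean $\bar g\ne0$ and a span of dimension $k+1$. Suppose no nonzero homogeneous polynomial of degree $d$ on that span vanishes at all of them. Given only $k$ and $d$, at most
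$$(1+k/d)D+(k+2)B$$
probes produce an estimate that converges almost surely to $\bar g$ as $\varepsilon\to0$.

For $d\gg k$ and $D\gg kB$, the batch gradient thus costs about as much as the gradient of one example. Reconstructing a spanning set of gradients would cost $(k+1)D$ probes.

**Theorem 2 (Low-Rank Optimum).** Fix $k$ and a probability density on $\mathbb R^k$, and draw the $p_i$ i.i.d. from it. There is $\kappa>0$, depending only on $k$ and the density, such that with probability at least $1-e^{-\kappa B}$, for all $q$,
$$\kappa B^{-1/k}\le1-\frac{N_q^\star(p)}{qB}\le9B^{-1/k}.$$

**Theorem 3 (Exact Optimality of Orthogonal Directions).** Suppose $c_{\max}=\max_ic_i<1$ and
$$|\langle p_i,p_j\rangle|\le0.3\,(1-c_{\max})^{3/2}\qquad(i\ne j).\tag{3}$$
Then $N_q^\star(p)=q\sum_ic_i$ for all $q$. Conversely, any geometry with some $\langle p_i,p_j\rangle<-1$ has $N_q^\star(p)>q\sum_ic_i$.

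For $c_{\max}\le1/2$, the threshold in (3) is therefore sharp within a factor of ten. If (3) holds and the $c_i$ are equal, then by (1) canonical GRZO is optimal up to a factor $1+O(B/D)$, although it never uses the geometry.

**Corollary 2 (Logarithmic Rank Threshold).** Fix $c\in(0,1)$, draw the $p_i$ i.i.d. from $\mathcal N(0,\frac{1-c}{ck}I_k)$, and let $B\to\infty$ with $k=k(B)$. There is an absolute constant $C$ such that the following hold with probability tending to one, for all $q$.

(a) If $k\le\log B/\log(9/\zeta)$ with $0<\zeta<1$, then $N_q^\star\ge(1-\zeta)qB$.

(b) If $k\ge\frac{C\log B}{c^2(1-c)}$, then $N_q^\star=q\sum_ic_i=(c+o(1))qB$.

(c) If $k\le\frac{(1-c)^2}{2c^2}\log B$, then $N_q^\star>q\sum_ic_i$.

**How accurate the low-rank model must be.** The decoder divides by powers of $\varepsilon$, so it amplifies errors. Some sensitivity of this kind is unavoidable. Give each example a private noise direction of relative energy $\rho$, by setting $\tilde p_i=(p_i,\sqrt\rho\,e_i)\in\mathbb R^{k+B}$.

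**Proposition 2 (Cost of Residual Noise).** In the setting of Theorem 2, $\kappa$ can be chosen so that on the same event, for all $q$ and $0<\rho\le1/2$,
$$1-\frac{N_q^\star(\tilde p)}{qB}\ge\frac{\kappa}{\log(1/\rho)}.$$

Within this range, obtaining a fraction $1-\zeta$ of all directions requires $\rho\le e^{-\kappa/\zeta}$.

## 5 Examples

**Equal cosines.** Take the geometry of unit gradients with all pairwise cosines equal to $c\in[0,1)$, and let the target be their mean. Its squared norm is $c'=c+(1-c)/B$. For $q=1$, rescaling the directions leaves $J$ unchanged, so we may give $R$ unit diagonal. Then $R+\Phi(R)=(cR+(1-c)I)/c'$. The eigenvalues $\lambda_j$ of $R$ have mean one, so Jensen's inequality gives
$$J(R)=c'\sum_j\frac{\lambda_j}{c\lambda_j+1-c}\le cB+1-c,$$
with equality at $R=I$. The formula of Tan et al. is exactly the optimum for this batch. At their values $B=16$ and $c=0.83$, it equals $13.45$.

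**Low rank.** With $B=64$ and $c=0.05$, that formula gives $4.15$. At the same budget, the code approaches $63$, $45$ and $35$ directions for generic noise of rank $1$, $2$ and $3$, respectively.

## 6 Conclusion

The mean cosine does not determine how many directions a mini-batch can provide. In our model, the loss caused by disagreement between examples is unavoidable when their noise vectors are close enough to orthogonal. For generic noise of fixed rank, coding removes all but a vanishing fraction of it, at the best possible rate.

## Limitations

The results concern one gradient estimate. They do not bound training algorithms that reuse information across steps or exploit network structure. The converses average over Gaussian orientations. The code needs high precision and a known or previously measured geometry, and we have not tested it on language models. The optimal fraction inside the window $k=\Theta(\log B)$ and the leading constant in Theorem 2 remain open.

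## References

- R. Bhatia, C. Davis and A. McIntosh. 1983. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra Appl.*
- D. Bini. 1980. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo.*
- V. Cadambe and S. Jafar. 2008. Interference alignment and degrees of freedom of the K-user interference channel. *IEEE Trans. Inf. Theory.*
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. 2015. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory.*
- J. Forster. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
- K. Guillaume and J. Chhor. 2026. Critical batch size and the single-sample rule for zeroth-order SGD under interpolation. arXiv:2612.24408.
- H. Jeong, A. Devulapalli, V. Cadambe and F. Calmon. 2021. ε-Approximate coded matrix multiplication is nearly twice as efficient as exact multiplication. arXiv:2105.01973.
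- C. T. Li and A. Özgür. 2016. Channel diversity needed for vector space interference alignment. *IEEE Trans. Inf. Theory.*
- S. Ma and H. Huang. 2025. Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations. *ICLR.*
- S. Malladi et al. 2023. Fine-tuning language models with just forward passes. *NeurIPS.*
- L. Tan, Y. Zhao, Y. Yang, R. Zhang, X. Yu and Z. Zhang. 2026. GRZO: Group-relative zeroth-order optimization for large language model fine-tuning. arXiv:2606.02857.
- Y. Wen, P. Vicol, J. Ba, D. Tran and R. Grosse. 2018. Flipout: Efficient pseudo-independent weight perturbations on mini-batches. *ICLR.*

## Appendix A: Reduction to Gram Matrices

### A.1 Proof of Proposition 1

Let $G=[g,H]$ and $x_i=(1,p_i)$. A probe returns the Frobenius inner product $\langle G,zx_i^\top\rangle$. Pad the scheme with zero probes until each example has $q$. Let $V$ be the span of the $n$ matrices $zx_i^\top$ and $P_V$ its orthogonal projector. Let $\Pi$ be the projector that keeps only the first column of a matrix.

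Given the scheme's seed and all responses, $G$ is Gaussian with mean $P_VG$ and covariance $(I-P_V)/D$. This follows by induction, since each probe is a fixed linear functional once the past is given. Let $\mu$ be the conditional mean of $g$. Since $\operatorname{tr}\Pi=D$,
$$D\,\mathbb E\|\mu\|^2=D-\mathbb E\operatorname{tr}[(I-P_V)\Pi]=\mathbb E\operatorname{tr}(P_V\Pi).$$
Also $\mathbb E\langle\hat g,g\rangle=\mathbb E\langle\hat g,\mu\rangle$. By Cauchy–Schwarz, $N(\hat g)\le\mathbb E\operatorname{tr}(P_V\Pi)$, with equality for $\hat g=\mu$.

Group the directions by example, and let $R$ be their Gram matrix. Let $M$ have the vectorized matrices $zx_i^\top$ as columns. Then $M^\top M=R+\Phi(R)$ and $M^\top\Pi M=R$. Thus $\operatorname{tr}(P_V\Pi)=J(R)$ when $R\succ0$.

For arbitrary directions,
$$\operatorname{tr}(P_V\Pi)=\sup_U\big(D-\|\Pi-MU\|_F^2\big),$$
which is lower semicontinuous in the directions. Linearly independent tuples are dense because $D\ge n$. Hence $\operatorname{tr}(P_V\Pi)\le\sup_{R\succ0}J(R)$ always.

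Conversely, every $R\succ0$ is realized by fixed directions. For $R=I$, the matrix $M^\top M$ is diagonal, and $\mu$ is the sum over probes of $c_i\langle g_i,z\rangle z$. ∎

**Sub-batches.** Deleting one probe lowers $\dim V$, and hence $\operatorname{tr}(P_V\Pi)$, by at most one. So every sub-batch $p'$ of size $B'$ satisfies
$$qB-N_q^\star(p)\ge qB'-N_q^\star(p').\tag{4}$$

### A.2 Rescaling

An invertible block-diagonal matrix $C=\operatorname{diag}(C_1,\dots,C_B)$ commutes with every $X_a$. Therefore $J(CRC^\top)=J(R)$.

**Lemma 1.** Let $f:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $f(t)\le t$. Let $0<s_i<\sup f$. For every $R\succ0$ there is such a $C$ for which the diagonal blocks of $f(CRC^\top)$ are $s_iI_q$.

*Proof.* Put $\Psi(\lambda)=\int_0^\lambda f(t)\,dt/t$ and
$$\mathcal E(C)=\operatorname{tr}\Psi(CRC^\top)-\sum_is_i\log\det(C_iC_i^\top).$$
Let $\lambda_0$ be the least eigenvalue of $R$. Since $CRC^\top\succeq\lambda_0CC^\top$ and $\Psi$ is increasing,
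$$\mathcal E(C)\ge\sum_i\sum_\sigma\big[\Psi(\lambda_0\sigma^2)-s_i\log\sigma^2\big],$$
where $\sigma$ ranges over the singular values of $C_i$. Each summand tends to $+\infty$ as $\sigma\to0$ or $\sigma\to\infty$. So a minimizer $C$ exists.

For symmetric block-diagonal $Y$, differentiating $\mathcal E((I+tY)C)$ at $t=0$ gives
$$2\operatorname{tr}[f(CRC^\top)Y]-2\sum_is_i\operatorname{tr}Y_i=0.$$
Since $Y$ is arbitrary, the claim follows. ∎

## Appendix B: Analysis of the Code

### B.1 Proof of Theorem 1

The $i$-th response is the value at $p_i$ of
$$\sum_{|\alpha|\le d-1}\varepsilon^{d-1-|\alpha|}x^\alpha\Big(\langle g,w_\alpha\rangle+\sum_ax_a\langle h_a,w_\alpha\rangle\Big).$$
This polynomial has degree at most $d$, so the responses determine it. Reading off its coefficients gives
$$u_\alpha=\langle g,w_\alpha\rangle+\varepsilon\sum_{a:\alpha_a\ge1}\langle h_a,w_{\alpha-e_a}\rangle.\tag{5}$$

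Thus $m(\hat g-g)$ is a sum of terms of two kinds:
$$\langle g,w_\alpha\rangle w_\alpha-g\qquad\text{and}\qquad\varepsilon\langle h_a,w_{\alpha-e_a}\rangle w_\alpha.$$
Terms of the first kind are independent, centered, and even in every direction. Each term of the second kind is odd in two directions and does not involve the others, and distinct terms have distinct pairs. All terms are therefore centered and pairwise orthogonal in $L^2$. Their second moments are $(D-1)\|g\|^2$ and $\varepsilon^2D\|h_a\|^2$. Summing gives the variance bound.

Now run the code $q$ times, using $qm$ fixed orthonormal directions in total. By (5), the sum of all $u_\alpha w_\alpha$ converges in $L^2$, as $\varepsilon\to0$, to the projection of $g$ onto their span. Hence $N_q^\star\ge qm$.

Inequality (2) is trivial for $B\le k$. Otherwise take the largest $d\ge1$ with $\binom{d+k}k\le B$. Then
$$B<\binom{d+k+1}k\le\Big(\frac{e(d+k+1)}k\Big)^k\le\Big(\frac{3e(d+k)}{2k}\Big)^k,$$
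and so
$$\frac mB\ge\frac d{d+k}\cdot\frac{d+1}{d+k+1}\ge1-\frac{2k}{d+k}\ge1-3eB^{-1/k}.$$
Since $3e<9$, this proves (2). ∎

### B.2 Proof of Corollary 1

Probe every example along the same $k+1$ Gaussian directions. Almost surely, the responses are coordinates $x_i\in\mathbb R^{k+1}$ of $g_i$ in some basis of the span. Change coordinates so that their mean is $e_0$. Then $g_i=x_{i0}\bar g+\sum_{a\ge1}x_{ia}h_a$ for some vectors $h_a$ that do not depend on $\varepsilon$.

Select $\binom{d+k}k=(1+k/d)m\le B$ examples whose values determine every form of degree $d$. Probe them along
$$z_i=\sum_{|\alpha|\le d-1}(\varepsilon x_{i0})^{d-1-|\alpha|}x_{i1}^{\alpha_1}\cdots x_{ik}^{\alpha_k}\,w_\alpha.$$
The responses are values of a form of degree $d$. Its coefficient of $x_0^{d-|\alpha|}x_1^{\alpha_1}\cdots x_k^{\alpha_k}$ is $\varepsilon^{d-1-|\alpha|}u_\alpha$, with $u_\alpha$ as in (5) and $g=\bar g$.

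With coordinate vectors as the $w_\alpha$, $\lceil D/m\rceil$ rounds recover $\bar g$ up to $O(\varepsilon)$. These rounds use at most $(1+k/d)D+B$ probes, in addition to the initial $(k+1)B$. ∎

## Appendix C: The Low-Rank Converse

A nearly lossless scheme yields a matrix that is nearly a projector and nearly commutes with every $X_a$. If the $p_i$ are well separated, that matrix is nearly block diagonal. But Lemma 1 lets us make its diagonal blocks $I_q/2$, which are far from projectors.

Below, $\|\cdot\|_1$ is the trace norm and $X_u=\sum_au_aX_a$.

### C.1 A Commutator Estimate

**Lemma 2.** Suppose $\|p_i\|\le r_1$ and $\langle u_0,p_i\rangle\ge r_0>0$ for all $i$, where $u_0$ is a unit vector. For $R\succ0$, put
$$P=R(I+R)^{-1},\qquad\ell=(1+4/r_0^2)\,(n-J(R)).$$
Then, for all $u\in\mathbb R^k$,
$$\operatorname{tr}[P(I-P)]\le2\ell r_1/r_0,\qquad\|X_uP-PX_u\|_1\le4\ell r_1\|u\|.$$

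*Proof.* Let $T_u=R^{-1/2}X_uR^{1/2}$ and
$$W=R^{-1/2}\Phi(R)R^{-1/2}=\sum_aT_{e_a}T_{e_a}^\top.$$
Then $n-J(R)=\operatorname{tr}[W(I+W)^{-1}]$. The number $\ell_0$ of eigenvalues of $W$ above $r_0^2/4$ is therefore at most $\ell$.

Let $\|u\|=1$. Cauchy–Schwarz gives $T_uT_u^\top\preceq W$. So $T_u$ is the sum of a matrix of rank at most $\ell_0$ and a matrix of operator norm at most $r_0/2$.

Put $Q=R^{1/2}(I+R)^{-1}$, so that $Q^2=P(I-P)$, and let
$$Y_u=(I-P)X_uP=QT_uQ.$$
The first expression shows that $Y_u$ has operator norm at most $r_1$. The second shows that it lies within trace distance $\frac{r_0}2\operatorname{tr}Q^2$ of a matrix of rank at most $\ell_0$. Bounding its largest $\ell_0$ singular values and the remaining ones separately gives
$$\|Y_u\|_1\le\ell r_1+\tfrac{r_0}2\operatorname{tr}Q^2.$$

On the other hand,
$$\|Y_{u_0}\|_1\ge\operatorname{tr}Y_{u_0}=\operatorname{tr}(X_{u_0}Q^2)\ge r_0\operatorname{tr}Q^2.$$
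Hence $\operatorname{tr}Q^2\le2\ell r_1/r_0$ and $\|Y_u\|_1\le2\ell r_1$. Finally, $X_uP-PX_u=Y_u-Y_u^\top$. ∎

### C.2 Separated Geometries

**Lemma 3.** Under the hypotheses of Lemma 2, suppose also that $\|p_i-p_j\|_\infty\ge\delta$ for $i\ne j$. Then
$$n-N_q^\star\ge\frac n{8r_1(1+4/r_0^2)(\pi\sqrt k/\delta+1/r_0)}.$$

*Proof.* Fix $R\succ0$. By Lemma 1 with $f(t)=t/(1+t)$, we may assume that the diagonal blocks of $P$ equal $I_q/2$.

Let $\psi(x)=\sqrt{2/\delta}\cos(\pi x/\delta)\mathbf 1_{|x|\le\delta/2}$, which has unit $L^2$ norm. Let $\xi\in\mathbb R^k$ have independent coordinates with density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. Each coordinate has second moment $\|\psi'\|_2^2=\pi^2/\delta^2$. Its characteristic function is the autocorrelation of $\psi$, which vanishes outside $(-\delta,\delta)$.

Conjugation by $e^{\mathrm iX_\xi}$ multiplies block $(i,j)$ by $e^{\mathrm i\langle\xi,p_i-p_j\rangle}$. Consequently $\mathbb E[e^{\mathrm iX_\xi}Pe^{-\mathrm iX_\xi}]=I/2$. Integrating the derivative of $e^{\mathrm itX_\xi}Pe^{-\mathrm itX_\xi}$ over $t\in[0,1]$ and applying Lemma 2 gives
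$$\|P-I/2\|_1\le\mathbb E\|X_\xi P-PX_\xi\|_1\le4\ell r_1\pi\sqrt k/\delta.$$

For $x\in[0,1]$ we have $|x-\frac12|\ge\frac12-2x(1-x)$. So Lemma 2 also gives
$$\|P-I/2\|_1\ge n/2-4\ell r_1/r_0.$$
Thus $n\le8\ell r_1(\pi\sqrt k/\delta+1/r_0)$. Substitute the definition of $\ell$ and apply Proposition 1. ∎

### C.3 Proof of Theorem 2

The right-hand inequality is (2). For the left, let $\varphi$ be the density. Choose a unit vector $u_0$ and positive numbers $r_0,r_1,\varphi_0$ so that
$$\Omega=\{x:\ \|x\|\le r_1,\ \langle u_0,x\rangle\ge r_0,\ \varphi(x)\le\varphi_0\}$$
has probability $w>0$. Set $\delta=\frac12(B\varphi_0)^{-1/k}$.

A given pair of points lies in $\Omega$ at sup-distance below $\delta$ with probability at most $w\varphi_0(2\delta)^k=w/B$. Deleting one point from each such pair shows that the largest $\delta$-separated sub-batch in $\Omega$ has expected size at least $wB/2$.

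Changing one point changes that size by at most one. By McDiarmid's inequality, it is at least $wB/4$ with probability at least $1-e^{-w^2B/8}$. Apply Lemma 3 to this sub-batch, and then (4). The denominator in Lemma 3 is at most a constant times $B^{1/k}$, which proves the claim. ∎

### C.4 Proof of Proposition 2

By (4), it suffices to treat the sub-batch found in C.3. Let $n$ be its number of probes, and let $J$ and $\tilde J$ be its functionals for $p$ and $\tilde p$. Rescale $R$ to have identity diagonal blocks. Then $\operatorname{tr}R=n$ and
$$\tilde J(R)=\operatorname{tr}[R(R+\Phi(R)+\rho I)^{-1}]\le\min\big\{J(R),\ \operatorname{tr}[R(R+\rho I)^{-1}]\big\}.$$

If at least $n/4$ eigenvalues of $R$ are below $\rho$, then $n-\tilde J(R)\ge n/8$.

Otherwise, at least $n/2$ eigenvalues lie in $[\rho,4]$. Cover this range by $K=\lceil\log_4(4/\rho)\rceil\le4\log(1/\rho)$ intervals of the form $[s/2,2s]$. One of them contains at least $n/(2K)$ eigenvalues. Apply Lemma 2 to $R/s$, which has the same value of $J$. Each of these eigenvalues contributes at least $2/9$ to $\operatorname{tr}[P(I-P)]$, so
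$$n-\tilde J(R)\ge n-J(R)\ge\frac{r_0\,n}{18r_1(1+4/r_0^2)K}.$$
Both cases give the claim after decreasing $\kappa$. ∎

## Appendix D: Exact Optimality

We prove Theorem 3 by showing that any departure from orthogonal directions loses more through concavity than it gains through cancellation.

### D.1 Truncation

Put
$$s_i=\|p_i\|^{-2},\qquad\gamma(t)=\frac t{1+t},\qquad A=\frac1{1-c_{\max}},\qquad\eta=\max_{i\ne j}|\langle p_i,p_j\rangle|.$$
Then $c_i=\gamma(s_i)$ and $1+s_i\le A$. Let $f(t)=\min\{t,3A-1\}$ and $\Lambda=\operatorname{diag}(s_i)\otimes I_q$.

Fix $R\succ0$. By Lemma 1, we may assume that $f(R)$ and $\Lambda$ have the same diagonal blocks. Since $0\preceq f(R)\preceq R$ and $\Phi(\Lambda)=I$,
$$\Phi(R)\succeq I+E\succeq0,\qquad E=\Phi(f(R)-\Lambda).$$
The matrix $E$ has zero diagonal blocks, and $\|E\|_F\le\eta\|f(R)-\Lambda\|_F$.

Let $S=R+I+E$ and $L=(I+R)^{-1}$. Then
$$J(R)\le\operatorname{tr}(RS^{-1})=n-\operatorname{tr}[(I+E)S^{-1}].$$
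Expanding $(S^{-1}-L)S(S^{-1}-L)\succeq0$ gives $S^{-1}\succeq2L-LSL=L-LEL$. Using $I+E\succeq0$ and $\operatorname{tr}(ELEL)\le\|E\|_F^2$, we obtain
$$J(R)\le\operatorname{tr}\gamma(R)-\operatorname{tr}\big[E\,\gamma(R)(I-\gamma(R))\big]+\|E\|_F^2.\tag{6}$$

### D.2 A Scalar Inequality

For $0<s\le A-1$ and $\lambda>0$, define
$$u=f(\lambda)-s,\qquad v=\gamma(\lambda)-\gamma(s),\qquad\Delta=\gamma'(s)u-v.$$
We claim that
$$u^2\le4A^3\Delta,\qquad v^2\le\Delta.\tag{7}$$

Write $x=1+s$ and $y=1+\lambda$. If $y\le3A$, then $\Delta=(y-x)^2/(x^2y)$. Hence $u^2=x^2y\Delta\le3A^3\Delta$ and $v^2=\Delta/y\le\Delta$.

If $y>3A$, then $u=3A-x$ and $0<v<1/x$. So $\Delta\ge(3A-2x)/x^2\ge A/x^2\ge v^2$. Also $x(3A-x)\le2A^2$ for $x\le A$, which gives $u^2\le4A^4/x^2\le4A^3\Delta$.

### D.3 Completing the Proof

Let $(\lambda_j,o_j)$ be orthonormal eigenpairs of $R$. For a function $\phi(s,\lambda)$, write
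$$[\phi]=\sum_{t,j}(o_j)_t^2\,\phi(\Lambda_{tt},\lambda_j).$$
For scalar functions $\phi_1,\phi_2$, expansion gives $\|\phi_1(R)-\phi_2(\Lambda)\|_F^2=[(\phi_1(\lambda)-\phi_2(s))^2]$.

The diagonals of $f(R)$ and $\Lambda$ agree, so $[\gamma'(s)u]=0$. Hence
$$\operatorname{tr}\gamma(R)=q\sum_ic_i-[\Delta].$$
Set $\omega=2\eta A^{3/2}$, which is at most $0.6$ by (3). Then (7) gives $\|E\|_F^2\le\eta^2[u^2]\le\omega^2[\Delta]$.

Because $E$ has zero diagonal, we may subtract $\gamma(\Lambda)(I-\gamma(\Lambda))$ inside the middle term of (6). The map $t\mapsto t(1-t)$ is 1-Lipschitz on $[0,1]$, so that term has absolute value at most $\|E\|_F[v^2]^{1/2}\le\omega[\Delta]$. Therefore
$$J(R)\le q\sum_ic_i-(1-\omega-\omega^2)[\Delta]\le q\sum_ic_i.$$
Proposition 1 now gives the first assertion.

For the converse, suppose $\beta=1+\langle p_i,p_j\rangle<0$. Start from $R=I$ and give one probe of $i$ and one probe of $j$ the inner product $\theta\in(0,1)$. Their contribution to $J$ becomes
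$$\frac{c_i^{-1}+c_j^{-1}-2\beta\theta^2}{(c_ic_j)^{-1}-\beta^2\theta^2}>c_i+c_j,$$
and the other contributions are unchanged. ∎

## Appendix E: The Gaussian Threshold

We prove Corollary 2. Part (a) follows from (2). For the other parts, put $\tau=(1-c)/c$.

**Part (b).** Bernstein's inequality gives an absolute constant $c_0>0$ with
$$\Pr\big(|\langle p_i,p_j\rangle/\tau-\mathbf 1_{i=j}|>t\big)\le2e^{-c_0kt^2}\qquad(0<t\le1).$$
Take $t=0.1\,c\sqrt{1-c}$. For large enough $C$, a union bound excludes all these events with probability at least $1-1/B$. Then $\|p_i\|^2\ge\tau/2$ for all $i$, so $1-c_{\max}\ge(1-c)/2$. For $i\ne j$,
$$|\langle p_i,p_j\rangle|\le0.1(1-c)^{3/2}\le0.3(1-c_{\max})^{3/2}.$$
Thus Theorem 3 applies. Finally, $\mathbb E|c_i-c|\le\tau\sqrt{2/k}\to0$, so $\frac1B\sum_ic_i\to c$ in probability.

**Part (c).** By the Paley–Zygmund inequality, $\Pr(\|p_i\|^2\ge\tau/2)\ge1/12$ for every $k$. With probability tending to one, some $p_i$ in the first half of the batch meets this bound.

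Condition on the first half. The products $\langle p_i,p_j\rangle$, for $j$ in the second half, are independent centered Gaussians of variance at least $\tau^2/(2k)\ge1/\log B$. The minimum of $\lfloor B/2\rfloor$ independent standard Gaussians is below $-\sqrt{\log B}$ with probability tending to one. Hence some product is below $-1$, and the converse part of Theorem 3 applies. ∎
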